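# The price of laziness in online optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Vempala obtained two guarantees for online linear optimization from one perturbation: their algorithm is $(1+\epsilon)$-competitive with the best static solution, and it rarely changes its solution. We determine how much of the second guarantee follows from the first. Costs are chosen obliviously from a convex set, have range at most 1, and are measured above their minimum in each period.

If a problem can be solved $(1+\epsilon)$-competitively with additive term $A/\epsilon$ for every $\epsilon$, then it can be solved with expected regret $O((At)^\alpha)$ over $t$ periods when each change costs one unit. Here $\alpha=(\sqrt5-1)/2\approx0.618$. This exponent is optimal: for each $t$ we construct a problem of polynomial dimension, with $A=O(\log t)$ up to horizon $t$, on which every algorithm pays $\Omega(t^\alpha)$. The bounds extend, and match up to a logarithmic factor, for every price of a change between $1/t$ and $t$. In particular, regret near $\sqrt t$ can require nearly $t$ changes.

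## 1 Introduction

We study online linear optimization with a charge for changing the solution:

> A *problem* consists of a compact set $S\subset\mathbb R^n$ and a convex set $C\subset\mathbb R^n$ of permitted costs, with $c\cdot(x-y)\le1$ for all $c\in C$ and $x,y\in S$. A sequence $c_1,\dots,c_t\in C$ is fixed in advance. In period $j$, having seen the earlier costs, an algorithm picks $x_j$ in the convex hull of $S$ and pays $c_j\cdot x_j$. It also pays $\lambda$ for each *move*, that is, for its first choice and whenever $x_j\ne x_{j-1}$.

Algorithms may be randomized. There are two offline quantities,

$$\text{min-cost}_t=\min_{x\in S}\sum_j c_j\cdot x,\qquad \text{floor}_t=\sum_j\min_{x\in S}c_j\cdot x .$$

Write $\text{cost}_t=\sum_jc_j\cdot x_j$. The *regret* is $E[\text{cost}_t]-\text{min-cost}_t$. The *$\lambda$-regret* is the regret plus $\lambda$ times the expected number of moves.

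**Definition 1.** *A problem has a* multiplicative guarantee with constant $A\ge1$ up to horizon $t$ *if, for each $0<\epsilon\le1$, some algorithm satisfies*

$$E[\text{cost}]-\text{floor}\le(1+\epsilon)(\text{min-cost}-\text{floor})+A/\epsilon$$

*on every sequence of at most $t$ permitted costs. Moves are not charged here.*

For nonnegative costs this implies the usual $(1+\epsilon)$-competitive bound. The floor is subtracted so that adding a constant to the costs cannot create a guarantee.

Kalai and Vempala [9] proved such a guarantee for Follow the Lazy Leader (FLL). When $S\subseteq[0,1]^n$ has $L_1$ diameter $D$ and $C$ is the $L_1$ unit ball, they get $A=O(D\log n)$. (Their multiplicative lemma applies unchanged after each period's minimum is subtracted.) The same algorithm moves with probability at most $\epsilon$ per period. It therefore achieves regret $O(\sqrt{At})$ with $O(\sqrt{At})$ moves. Weighted majority can be made lazy at the same rate [7].

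How far does this extend? One might hope that every multiplicative guarantee can be made lazy for free, giving 1-regret $O(\sqrt t)$ for constant $A$. The standard general method, holding a point fixed over blocks [11], gives only $O(t^{2/3})$. We show that the worst-case exponent lies strictly between the two. Let

$$\alpha=\frac{\sqrt5-1}2,\qquad\beta=1-\alpha .$$

To describe the answer for all prices, set $\alpha_0=\beta_0=0$ and

$$\alpha_{k+1}=\frac{1+\alpha_k}{2+\alpha_k},\qquad\beta_{k+1}=\frac{\alpha_k+\beta_k}{2+\alpha_k},$$

$$W_\lambda(x)=\sup_{k\ge0}x^{\alpha_k}\lambda^{\beta_k}=\sup\{1,\ x^{1/2},\ x^{3/5}\lambda^{1/5},\ x^{8/13}\lambda^{4/13},\ \dots\}.$$

The exponents $\alpha_k$ are ratios of Fibonacci numbers. For $1\le\lambda\le x$ the expression simplifies to $W_\lambda(x)=\lambda^\beta x^\alpha$.

### 1.1 Nested blocks

A multiplicative guarantee has a useful consequence. If we could play the best point of the current period with probability $\epsilon$, our regret would be only $A/\epsilon$; this observation is used in [12]. We cannot see the future. But if a "period" is a long block, we can approximate its best point by running a lazy algorithm inside the block.

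> **Nested Blocks NB$(t)$**, with $U=W_\lambda(At)$
>
> 1. If $t\le2U$, hold one point throughout.
> 2. Otherwise, if $\lambda t\le U$, run the algorithm of Definition 1 with $\epsilon=\sqrt{A/t}$.
> 3. Otherwise let $B=\lceil\lambda t/U\rceil$ and $\epsilon=AB/(4U)$. Divide time into blocks of length $B$, and feed their average costs to the algorithm of Definition 1. On each full block, independently:
>    - with probability $1-\epsilon$, hold the point it proposes;
>    - with probability $\epsilon$, run a fresh copy of NB$(B)$.
>
>    Keep the last point through any leftover periods.

**Theorem 1.** *Suppose a problem has a multiplicative guarantee with constant $A$ up to horizon $t$. For $0<\lambda\le t$, NB$(t)$ has $\lambda$-regret at most $14\,W_\lambda(At)$. For $\lambda=1$ this is $14(At)^\alpha$.*

Here is the source of the exponent. Take $\lambda=A=1$ and suppose the inner runs have 1-regret $B^a$. The outer run pays about $t/B+B/\epsilon+\epsilon tB^{a-1}$. Balancing these terms gives exponent $(1+a)/(2+a)$, whose positive fixed point is $\alpha$.

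### 1.2 Brooms

Our main result is that this recursion cannot be improved.

**Theorem 2.** *For every $t\ge2$ and $1/t\le\lambda\le t$, there is a problem in dimension $O(t^6)$ such that:*

*(a) it has a multiplicative guarantee with constant $O(\log t)$ up to horizon $t$;*

*(b) every algorithm has $\lambda$-regret at least $W_\lambda(t)/14$ on some sequence of $t$ permitted costs.*

On this problem Theorem 1 gives $O((\log t)^\alpha)\,W_\lambda(t)$, so the two bounds nearly meet. We can also limit the moves instead of pricing them.

**Corollary 1.** *For all large $t$ and all $1\le q\le t$, there is a problem satisfying Theorem 2(a) on which every algorithm that makes at most $q$ expected moves on each sequence has worst-case regret*

$$\Omega\big(\max\{t/q^{\alpha},\ t^{3/4}/q^{1/4}\}\big).$$

With unlimited moves these problems have regret $O(\sqrt{t\log t})$. By Corollary 1, no general method can retain that bound with $o(t/\log^2t)$ moves. This includes FLL with any noise distribution.

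We first build the example in high dimension; Section 3 compresses it. It is convenient to maximize scores, the costs being their negatives. Let $\gamma=\min(\lambda,1)$, and write $W=W_\gamma$ when discussing the example.

Let $m$ be the largest power of two that is at most $t$. Take a complete tree of depth $m$ in which every inner vertex has $2t$ children, and write $|v|$ for the depth of $v$. There is one coordinate per edge. The permitted scores are the vectors $g\ge0$ with $|g|_1\le1$.

Each *scale* $d\in\{1,2,4,\dots,m\}$ has three parameters:

- the weight $w=W(d)/d$;
- the head depth $h$, which is the largest power of two at most $\gamma/w$, or $0$ if $\gamma/w<1$;
- the step $s=\max(h,1)$.

> A **broom** of scale $d$ is given by two vertices $(a,u)$. The depth $|a|$ is less than $m$ and divisible by $d$. The vertex $u$ is $a$ or a descendant of $a$, and $|u|-|a|$ is a multiple of $s$ that is at most $d-h$.
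>
> The *handle* is the path from $a$ to $u$. The *head* consists of all edges within $h$ levels below $u$. As a vector, the broom equals $w$ on its handle and head, and $0$ elsewhere.

The feasible set $S$ consists of all brooms of all scales.

When the scores run down a random path, a long handle does well in hindsight. Heads allow an online algorithm to keep up, but each head is soon exhausted, so it must keep moving. The smaller scales raise the best single-period score, which gives the multiplicative guarantee the slack it needs.

## 2 Analysis

**Lemma 1.** *For every $\lambda>0$:*

*(a) If $\theta\ge1$, then $W_\lambda(x)\le W_\lambda(\theta x)\le\theta^\alpha W_\lambda(x)$. If also $x\ge1$, then $W_\lambda(\theta x)\ge\sqrt\theta\,W_\lambda(x)$.*

*(b) $W_\lambda(x)\ge\lambda^\beta x^\alpha$, with equality when $1\le\lambda\le x$. If $x\ge\max(1,\lambda)$, then $\max(\sqrt x,\sqrt{\lambda x})\le W_\lambda(x)\le x$.*

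*(c) If $x\ge1$, then $W_\lambda(x)^2=x\,W_\lambda\big(\lambda x/W_\lambda(x)\big)$.*

*Proof.* Let $F_k$ be the Fibonacci numbers. By induction, $\alpha_k=F_{2k}/F_{2k+1}$ and $\alpha_k+\beta_k=1-1/F_{2k+1}$. Hence $\alpha_k$ increases to $\alpha$ and $\beta_k$ tends to $\beta$.

For $x\ge1$ the term $k=0$ can be dropped, and the other terms have $\alpha_k\ge1/2$. This gives (a).

The lower bounds in (b) come from $k=1$ and $k\to\infty$. The upper bounds follow from $\alpha_k+\beta_k\le1$. In particular, for $1\le\lambda\le x$ every term is at most $\lambda(x/\lambda)^{\alpha_k}\le\lambda^\beta x^\alpha$.

For (c), let $y>0$. The inequality $y^2\ge xW_\lambda(\lambda x/y)$ says that $y^{2+\alpha_k}\ge x^{1+\alpha_k}\lambda^{\alpha_k+\beta_k}$ for all $k$. This is equivalent to $y\ge x^{\alpha_{k+1}}\lambda^{\beta_{k+1}}$ for all $k$, that is, to $y\ge W_\lambda(x)$. Both sides of the first inequality are continuous in $y$, so they are equal at $y=W_\lambda(x)$. □

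Thus every scale has $w\le1$ and $s\le d$, and a broom scores at most its weight in any period. Since $\gamma/w<2s$, Lemma 1 also gives

$$w^2d=W(\gamma/w)\le2W(s).\tag{1}$$

Let $\|g\|=\max_{x\in S}g\cdot x$, and let $g(Q)$ be the total score on a set $Q$ of edges. All paths below run downward.

**Lemma 2.** *A path $Q$ with $k\ge1$ edges has $g(Q)\le4k\|g\|/W(k)$. If $k$ is a scale and $Q$ starts at a depth divisible by $k$, then $Q$ lies in a broom of scale $k$, and $g(Q)\le k\|g\|/W(k)$.*

*Proof.* For the second statement, take the broom whose handle is the first $k-h$ edges of $Q$, where $h$ is the head depth of scale $k$. Its weight is $W(k)/k$. For the first statement, choose a scale $k'$ with $k\le k'<2k$ and cover $Q$ by two such aligned paths of length $k'$. □

### 2.1 Laziness lemma

**Lemma 3.** *Every algorithm for the broom problem has $\lambda$-regret at least $W_\lambda(t)/6$ on some sequence of length $t$.*

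*Proof.* Let $L=\max(1,\lfloor\lambda\rfloor)$, and let $d$ be the largest power of two at most $t/L$. Choose a uniformly random path of $d$ edges from the root. In order, give each edge score $1/3$ for $L$ consecutive periods. All other scores are zero.

By Lemma 2, some broom earns $LW(d)/3$. For $\lambda\le1$ this is at least $W_\lambda(t)/6$, because $d>t/2$. For $\lambda>1$ it is

$$\tfrac13L^\beta(Ld)^\alpha\ge\tfrac13(\lambda/2)^\beta(t/2)^\alpha=W_\lambda(t)/6 .$$

Now condition on the history before a move, and fix any broom. We bound its expected total weight on the edges that will still receive scores.

- Its head meets the path in at most $h$ edges, of total weight $hw\le\gamma$.
- The $i$th unrevealed edge of the path lies on its handle with probability at most $(2t)^{-i}$. These edges contribute at most $1/t\le\gamma$.
- One revealed edge may have repetitions left. This requires $L>1$, so that $\gamma=1$, and the edge contributes at most $\gamma$.

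The broom's expected score over all remaining periods is therefore at most $3\gamma\cdot L/3\le\lambda$. The same bound holds for convex combinations of brooms.

Scores are nonnegative, so we may sum this bound over the moves. The algorithm's expected score is at most $\lambda$ times its expected number of moves. Averaging over the path proves the lemma. □

### 2.2 Multiplicative lemmas

We now show that the broom problem has a multiplicative guarantee. Let $\ell_j(x)=\|g_j\|-g_j\cdot x$ be the loss of $x$ above the floor in period $j$. There are too many brooms to treat each as an expert. Instead, our experts will identify vertices by the order in which the scores reveal them.

Call a vertex *heavy* in a period if the edge entering it and the edges below it have total score at least $1/t$. Ancestors of a heavy vertex are heavy. At most $t$ vertices of each depth are heavy in one period, so at most $2t^3$ vertices are ever heavy.

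After each period, append the newly heavy vertices to a list, breaking ties by a fixed rule. A *pointer* is an integer in $\{1,\dots,P\}$, where $P=2t^3+1$. It *names* the vertex at that position once the list is long enough. The pointer $P$ never names anything.

An expert consists of a scale $d$, pointers $p_0,p_s,p_{2s},\dots,p_{d-s}$, and a pointer $p_{\rm end}$. In each period it plays a broom and receives a *credit*.

> **Expert**
>
> 1. If $p_0$ and $p_{\rm end}$ name vertices that define a broom of scale $d$, play that broom. The credit is its score.
> 2. Otherwise, suppose $p_0$ names a vertex $a$ with $|a|<m$ and $|a|$ divisible by $d$. Start with $v=a$. For $k=d/2,d/4,\dots,s$, if $p_{|v|-|a|+k}$ names a descendant of $v$ of depth $|v|+k$, replace $v$ by that descendant. Play the broom $(a,v)$. The credit is the maximum of $w\,g_j(Q)$ over paths $Q$ that run from $a$ to $v$ and continue for $h$ more edges.
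> 3. Otherwise play a fixed broom, with credit $0$.

The expert's *charge* is $\|g_j\|$ minus its credit. The credit never exceeds the true score, so the charge lies in $[0,1]$ and is at least the true loss.

**Lemma 4.** *For every sequence of at most $t$ scores, every broom $x$ and every $0<\epsilon\le1$, some expert has total charge at most $(1+\epsilon)\sum_j\ell_j(x)+19/\epsilon$.*

*Proof.* Let $x$ be the broom $(a,u)$ of scale $d$. Let $a=u_0,u_1,\dots,u_r=u$ be the vertices of its handle at intervals of $s$. For $is<d$, let $p_{is}$ be the eventual position of $u_i$ in the list, and let $p_{\rm end}$ be that of $u$. Use $P$ for vertices that are never listed and for all remaining pointers.

The listed $u_i$ always form an initial segment. While $a$ is listed and $u$ is not, step 2 is a binary search that ends at the last listed $u_i$. Once $u$ is listed, the expert plays $x$.

We bound the *deficit*, which is $g_j\cdot x$ minus the credit. It is zero after $u$ is listed. It is at most $1$ in the at most two periods in which $a$ or $u$ joins the list. It is at most $1/t$ if $a$ is still unlisted at the end of the period.

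In every other period, the last listed vertex advances from $u_i$ to $u_{i'}$, where $i\le i'<r$, and $u_{i'+1}$ is not heavy.

- If $h=s$, then $x$ earns at most $1/t$ beyond $u_{i'+1}$, and the credit covers the handle down to $u_{i+1}$.
- If $h=0$, then $x$ earns at most $1/t$ beyond $u_{i'}$, and the credit covers the handle down to $u_i$.

In both cases the deficit is at most $1/t+\Delta_j$, where $\Delta_j=w\,g_j(Q)$ for a path $Q$ of $k_j=(i'-i)s$ edges. Either $k_j=0$ or $k_j\ge s$, so Lemma 2 gives

$$\Delta_j\le\min\{w,\ 4wk_j\|g_j\|/W(s)\}.$$

Put $\rho_j=8w^2k_j/W(s)$. If $\|g_j\|\le2w$, then $\Delta_j\le\rho_j$. Otherwise $\ell_j(x)\ge\|g_j\|/2$, and multiplying the two bounds on $\Delta_j$ gives $\Delta_j^2\le\rho_j\ell_j(x)$. In either case

$$\Delta_j\le\epsilon\,\ell_j(x)+\rho_j/\epsilon .$$

Since $\sum_jk_j\le d$, inequality (1) gives $\sum_j\rho_j\le16$. The total deficit is thus at most $\epsilon\sum_j\ell_j(x)+16/\epsilon+3$. □

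To combine the experts, we use the following form of the exponential weights bound.

**Lemma 5.** *Suppose that in each period the losses of $K$ experts lie in an interval $[b-\Delta,b]\subset[0,\infty)$ with $\Delta^2\le\rho b$. The interval may vary, but $\rho$ is fixed. For $0<\epsilon<1/2$, exponential weights with rate $\eta=\epsilon/\rho$ satisfies*

$$(1-2\epsilon)(\text{its total loss})\le(\text{total loss of any expert})+\rho\ln K/\epsilon .$$

*Proof.* Let $Z$ be the current loss of an expert drawn from the current weights. The quantities $-\eta^{-1}\ln E[e^{-\eta Z}]$ telescope to at most any expert's total loss plus $\eta^{-1}\ln K$. It suffices to show that each is at least $(1-2\epsilon)E[Z]$.

If $\Delta\le b/2$, then $E[Z]\ge b/2$. Hoeffding's lemma gives the lower bound $E[Z]-\eta\Delta^2/8\ge(1-\epsilon/4)E[Z]$.

If $\Delta>b/2$, then $b<4\rho$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the lower bound $(1-\eta b/2)E[Z]\ge(1-2\epsilon)E[Z]$. □

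For $k\in\{d,d/2,\dots,s\}$, a *class of width $k$* consists of all experts with a given scale $d$, a given $p_{\rm end}$, and given pointers $p_i$ for the indices $i$ divisible by $k$. A class of width $s$ is a single expert. A class of width $k>s$ splits into $P^{d/k}$ classes of width $k/2$.

**Lemma 6.** *The charges in a class of width $k$ satisfy the condition of Lemma 5 with $\rho=2w^2k/W(k)$.*

*Proof.* In a given period, all experts of the class use the same one of the three steps. In steps 1 and 3 their charges are equal.

In step 2, the iterations of size at least $k$ use only shared pointers. They bring every expert to the same vertex $v_0$, whose depth is divisible by $k$. The remaining iterations and the final $h$ edges extend at most $k$ levels below $v_0$.

Let $Q_0$ be the path from $a$ to $v_0$, and set

$$b=\|g\|-w\,g(Q_0),\qquad\Delta=w\max_Qg(Q),$$

where $Q$ ranges over paths of $k$ edges from $v_0$. All charges lie in $[b-\Delta,b]$. Each $Q_0\cup Q$ lies in a broom of scale $d$, so $\Delta\le b$. We also have $\Delta\le w$ and $\|g\|\le b+w$. By Lemma 2,

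$$\Delta^2\le\Delta\cdot\frac{wk}{W(k)}(b+w)\le\frac{2w^2k}{W(k)}\,b .\qquad\square$$

**Lemma 7.** *The broom problem has a multiplicative guarantee with constant $O(\log t)$ up to horizon $t$.*

*Proof.* Arrange the classes in a hierarchy. The children of the root are the classes of full width $d$, over all scales. There are at most $P^3$ of them. At each inner node, run exponential weights on the charges of its children. The charge of a node is the resulting weighted average, and we play the corresponding average of brooms.

Let $\epsilon_i=2^{-i/4}\epsilon/28$. At the root, use Lemma 5 with parameter $\epsilon_0$, interval $[0,1]$ and $\rho=1$.

At a class of width $k=2^is$ with $i\ge1$, use parameter $\epsilon_i$ and the value of $\rho$ from Lemma 6. This is valid because the children's charges are averages of charges in the class. By (1) and Lemma 1(a),

$$\rho\ln P^{d/k}=\frac{2w^2d}{W(k)}\ln P\le\frac{4W(s)}{W(k)}\ln P\le4\cdot2^{-i/2}\ln P .$$

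Apply Lemma 5 along the route from the root to any expert. Since $\sum_i2\epsilon_i\le\epsilon/2$, we get

$$(1-\epsilon/2)(\text{our total charge})\le(\text{the expert's total charge})+\frac{28\ln P}{\epsilon}\Big(3+4\sum_{i\ge1}2^{-i/4}\Big).$$

Our loss is at most our charge. By Lemma 4, it is at most $(1+3\epsilon)\sum_j\ell_j(x)+O(\log t)/\epsilon$ for every broom $x$. Replace $\epsilon$ by $\epsilon/3$. □

### 2.3 Performance guarantees

*Proof (of Theorem 1).* We use induction over integers $t\ge\lambda$. By Lemma 1(b), $U\ge\sqrt{At}$ and $U\ge\sqrt{\lambda At}\ge\lambda$.

In step 1 the $\lambda$-regret is at most $t+\lambda\le3U$. In step 2 we have $t>4A$, so the chosen $\epsilon$ is allowed. The $\lambda$-regret is then at most $\epsilon t+A/\epsilon+\lambda t\le3U$.

In step 3 we have $\lambda\le B\le2\lambda t/U$. From $U^2\ge\lambda t>2\lambda U$ we get $U>2\lambda$, and hence $B<t$. So the induction hypothesis applies to NB$(B)$. Also $AB\le2\lambda At/U\le2U$, so $\epsilon\le1/2$.

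Let $x^*$ be the best static point for the whole sequence. For the $i$th full block, let $\bar c_i\in C$ be its average cost, let $f_i=\min_x\bar c_i\cdot x$, and let $y_i$ be the proposed point. Multiplying the guarantee of Definition 1 by $1-\epsilon$ gives

$$(1-\epsilon)\sum_i\big(E[\bar c_i\cdot y_i]-f_i\big)\le\sum_i(\bar c_i\cdot x^*-f_i)+A/\epsilon .$$

Holding $y_i$ costs at most $B\,\bar c_i\cdot y_i+\lambda$. By induction, a recursive run costs at most $Bf_i+14W_\lambda(AB)$ in expectation, including its moves. The leftover periods add at most $B$ to the regret. The $\lambda$-regret is therefore at most

$$\frac{AB}\epsilon+\frac{\lambda t}B+B+14\,\frac{\epsilon t}B\,W_\lambda(AB).$$

The first three terms are at most $4U$, $U$ and $2U$. By Lemma 1(a) and (c),

$$W_\lambda(AB)\le2W_\lambda(\lambda At/U)=\frac{2U^2}{At}.$$

Since $\epsilon t/B=At/(4U)$, the last term is at most $7U$. The total is at most $14U$. □

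## 3 Reducing the dimension

Lemmas 3 and 7 already give the separation, but in exponential dimension. Membership of an edge in a broom comes down to one equality test between vertices, and such tests have short approximate representations.

*Proof (of Theorem 2).* Let $\delta=1/(100t)$. Assign to each vertex $y$ a unit vector $r_y\in\mathbb R^N$ so that $|r_y\cdot r_{y'}|\le\delta$ whenever $y\ne y'$. Random sign vectors, Hoeffding's inequality and a union bound show that $N=O(m\log t/\delta^2)$ suffices.

Use one block of $N$ coordinates for each pair $(i,k)$ with $0\le i\le k\le m$. The total dimension is $O(t^6)$. Write $v[i]$ for the ancestor of $v$ at depth $i$. We map edges and brooms as follows, leaving all other blocks zero.

- The edge entering $v$ has $r_{v[i]}$ in block $(i,|v|)$, for each $i\le|v|$.
- A broom $(a,u)$ has $w\,r_{u[k]}$ in block $(k,k)$ for $|a|<k\le|u|$, and $w\,r_u$ in block $(|u|,k)$ for $|u|<k\le|u|+h$.

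An edge and a broom share at most one nonzero block. Their inner product is $w$ if the edge belongs to the broom, and is at most $\delta$ in absolute value otherwise. Extend the map to permitted scores by linearity. The score of every broom is then preserved to within $\delta$ in every period.

The new problem consists of the images of the brooms and of the permitted scores. We halve the scores so that their range is at most 1.

For (a), choose a preimage of each score vector, run the algorithm of Lemma 7, and play the image of its point. The total error is $O(\delta t)=O(1)$.

For (b), take any algorithm for the new problem. Fix, for each point it might play, a representation as a convex combination of images of brooms. Playing the same combinations of brooms gives an algorithm for the broom problem with no more moves. By Lemma 3, the given algorithm has $\lambda$-regret at least $W_\lambda(t)/12-\delta t\ge W_\lambda(t)/14$ on some sequence. □

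*Proof (of Corollary 1).* On the problem of Theorem 2, an algorithm with at most $q$ expected moves has worst-case regret at least $W_\lambda(t)/14-\lambda q$.

Using $W_\lambda(t)\ge\lambda^\beta t^\alpha$ with $\lambda=t/(28q)^{1/\alpha}$, this is at least $\lambda q=\Omega(t/q^\alpha)$. Using $W_\lambda(t)\ge t^{3/5}\lambda^{1/5}$ with $\lambda=t^{3/4}/(28q)^{5/4}$, it is at least $\lambda q=\Omega(t^{3/4}/q^{1/4})$.

Both values of $\lambda$ lie in $[1/t,t]$ for large $t$. Choose the one that gives the larger bound. □

## 4 Conclusions and Related Work

In [9], competitiveness and laziness both come from the stability of a distribution under shifts. Our example shows that the first property can hold where the second is impossible. A multiplicative guarantee still has some value for laziness: at unit price it lowers the exponent from the $2/3$ given by blocking to $0.618\ldots$, and in general no further.

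Lazy algorithms based on coupling consecutive distributions have been developed for experts [7, 2] and for convex costs [14, 1]. With $q$ moves, Agarwal et al. [1] obtain regret $\tilde O(\sqrt t+\sqrt n\,t/q)$ for Lipschitz costs on a bounded Euclidean domain. These bounds depend on the dimension or on the number of experts, rather than on $A$ alone.

The lower bounds for general convex costs or experts in [2, 14] are of order $t/q$ against an oblivious sequence, which matches FLL's dependence on $t$ and $q$. Bounds of order $t/\sqrt q$ are known against adaptive adversaries [5] and, up to logarithms, with bandit feedback [6]. Our lower bound uses full information and an oblivious sequence. Multiplicative guarantees measured above the floor have recently been studied by Mayo [10] and Sakaue [13]. We know of no earlier separation between such guarantees and laziness in this setting.

Several ingredients are borrowed. Blocking goes back at least to Merhav et al. [11]. Russo et al. [12] mix exponential weights with queries for the best current action, and our recursive calls stand in for those queries. Experts that carry advice about when information appears are used by Ben-David, Pál and Shalev-Shwartz [3]. Hierarchies of exponential weights are the algorithmic chaining of Cesa-Bianchi et al. [4]. The use of path segments in a tree is reminiscent of the James tree space [8].

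Some questions remain. The constant in our example is $O(\log t)$ and is proved only up to horizon $t$. An example with an absolute constant would close the logarithmic gap. Our set of permitted costs is also not closed under negation, and we do not know the worst-case exponent for sets that are. Finally, it would be useful to have a geometric condition that characterizes the problems for which laziness is free.
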